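\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sa}{S_{\mathrm{adv}}}
\newcommand{\Sc}{S_{\mathrm{clean}}}
\newcommand{\Ac}{A_{\mathrm c}}
\newcommand{\Bt}{\widetilde B}
\DeclareMathOperator{\tr}{tr}

\title{The Cost of a Single Pass in Low-Rank Approximation\\ with Row-Wise Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how large a one-pass sketch must be for rank-$k$ approximation of an $m\times n$ matrix in which $z=\alpha m$ rows are outliers of large norm. Tiruvan (2025) proposed a method for this model, described as single-pass, whose additive error decreases with the norm gap $\gamma$. We show that no gap helps a true one-pass sketch. The goal is a rank-$k$ matrix $\Bt$ with
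\[
\|\Ac-\Bt\|_F^2\le(1+\varepsilon)\,\OPT+\eta^2,
\]
where $\Ac$ consists of the clean rows, which have norm at most $R$, and $\OPT$ is its optimal error.

\medskip\noindent\textbf{Lower Bound for Every Gap:} For $r\ge1$, a linear sketch needs $\Omega(n(k/\varepsilon+z/r))$ measurements, even if $\eta^2=krR^2$ is allowed \emph{and} all clean leverage scores are at most $\varepsilon/r$. Any algorithm reading the columns once needs as many bits.

\medskip\noindent\textbf{A Matching Sketch:} \emph{Either} relaxation alone permits a sketch of this size, up to an additive $O(m(k/\varepsilon^2+\log n))$. The sketch gives each row its own Johnson--Lindenstrauss projection.

\medskip\noindent\textbf{Sharp Constant:} Without noise, and with leverage scores at most $1/g$, the optimal number of measurements per column tends to $k+z/g$ when $g$ divides $z$. The customary sketches $(A\Psi,\Phi A)$ can be worse by a factor of order $\log k$, however $\Phi$ and $\Psi$ are chosen.
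\end{abstract}

\section{Introduction}

A matrix without outliers can be approximated after one look at its entries. A linear sketch of size $O((m+n)k/\varepsilon)+\mathrm{poly}(k/\varepsilon)$ yields a $(1+\varepsilon)$-optimal rank-$k$ approximation, and the leading term is necessary \cite{CW,BWZ}. Even the row space alone requires $\Omega(nk/\varepsilon)$ bits \cite{Woodruff}. Practical methods store two products $A\Psi$ and $\Phi A$ \cite{TYUC}.

Corrupted data points are the subject of Outlier Pursuit \cite{XCS} and its randomized relatives. Li and Haupt \cite{LH} and Rahmani and Atia \cite{RA} locate outliers from compressed data, and learn the clean subspace from uniformly sampled points. For data of coherence $\mu$, uniform sampling needs order $\mu k\log k$ points just to span that subspace. Chen, Xu, Caramanis and Sanghavi \cite{CXCS} prove upper and lower bounds when the observations are random entries. We know of no earlier lower bound on general sketches for low-rank approximation that grows with the number of outliers.

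Tiruvan \cite{T} considers what should be the easiest case, in which every outlier is longer than every clean row by a factor $1+\gamma$. A Johnson--Lindenstrauss (JL) sketch estimates the row norms, a median/MAD threshold removes the long rows, and a randomized SVD approximates the rest. The method is presented as single-pass, and the outlier term in its stated error bound is proportional to $\alpha/\gamma$. Its SVD stage, however, returns to the data after the outliers are known. We ask what can be achieved without this second look.

Finding the outliers turns out not to be the obstacle. The obstacle is that the sketch is formed before they are found. Table~\ref{tab:main} gives the resulting cost, which is the same for every $\gamma$.

\begin{table}[ht]
\centering
\caption{Optimal size of a linear sketch with $z=\alpha m$ outliers. The upper bounds have an additional term $O(m(k/\varepsilon^2+\log n))$ and are given the outlier set after the pass. Parameter ranges are in Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:exact}.}
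\label{tab:main}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Clean data} & \textbf{Squared error} & \textbf{Size}\\
\midrule
arbitrary & $(1+\varepsilon)\OPT$ & $\Theta\bigl(n(k/\varepsilon+z)\bigr)$\\
row norms at most $R$ & $(1+\varepsilon)\OPT+\eta^2$ & $\Theta\bigl(n(k/\varepsilon+\min\{z,\,zkR^2/\eta^2\})\bigr)$\\
coherence $\mu$ & $(1+\varepsilon)\OPT$ & $\Theta\bigl(n(k/\varepsilon+\min\{z,\,\alpha\mu k/\varepsilon\})\bigr)$\\
rank $k$, leverage $1/g$, $g\mid z$ & $0$ almost surely & $(1+o(1))\,n(k+z/g)$ as $n\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

Thus outliers act as if they raised the rank from $k$ to $(1+\alpha\mu)k$, until it becomes cheaper to pay for $z$ whole rows. Compared with uniform sampling, the optimal sketch replaces $\mu$ by $1+\alpha\mu$ and removes the factor $\log k$.

Several ingredients come from earlier work. The lower bound is a two-player argument in the tradition of \cite{CW,Woodruff}. Compressing each data point with an independent projection is studied in \cite{SLJR,NV}. We combine it with an erasure code across the rows. The analysis uses a centered, rectangular form of a moment comparison of Haagerup and Thorbj\o rnsen \cite{HT}, following Buchholz \cite{Buchholz} and Pisier \cite[Theorem 4.4]{Pisier}; see \cite{BBvH} for a general theory. The decoder rounds a fractional projection as in \cite{WK} and takes one correction step of the kind used in \cite{Gross}.

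\subsection*{Notation}
We write $A_i$ for the $i$-th row of $A$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C,c_0,C_1,C_2$ denote positive absolute constants. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Apart from JL maps, all projections are orthogonal.

\section{Preliminaries}

The rows of $A\in\R^{m\times n}$ are divided into $\Sc$ and $\Sa$, with $|\Sa|\le z$. The clean submatrix is $\Ac$, and $R$ is its largest row norm. The input has \emph{gap} $\gamma$ if $\|A_j\|\ge(1+\gamma)R$ for all $j\in\Sa$.

Let $[\Ac]_k$ be a best approximation of rank at most $k$, and let $\OPT=\|\Ac-[\Ac]_k\|_F^2$. The input has \emph{leverage at most} $\ell$ if the projection onto the column space of $[\Ac]_k$ has all diagonal entries at most $\ell$. Coherence $\mu$ means leverage at most $\mu k/m$. An \emph{$(\varepsilon,\eta)$-solution} is a matrix $\Bt$ of rank at most $k$ with
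\[
\|\Ac-\Bt\|_F^2\le(1+\varepsilon)\OPT+\eta^2 .
\]
We measure the error only on clean rows, since $A$ does not determine what an adversarial row contained before its corruption.

\paragraph{Sketches and Streams}
A \emph{linear sketch of size $s$} is a random linear map $\R^{m\times n}\to\R^s$ together with a decoder. Such a sketch can be maintained in one pass in any order of arrival. A \emph{column-stream algorithm of size $s$} is an arbitrary randomized algorithm that reads the columns in order and keeps $s$ bits between columns. In both models randomness is free and independent of the input. In both, \emph{the set $\Sa$ is revealed after the pass}. This only strengthens the lower bounds, and Remark~\ref{rem:detect} explains how the upper bounds obtain the set.

\paragraph{Standard Facts}
\begin{itemize}
\item[(F1)] \cite[Theorem 4.4.5]{V} There is an absolute constant $\delta\ge1$ such that a $p\times n$ matrix, $p\le n$, of independent random signs or standard Gaussians has norm at most $\delta\sqrt n$ with probability at least $0.995$.
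\item[(F2)] \cite[Theorem 4.6.1, integrated]{V} For a standard Gaussian $\Gamma\in\R^{t\times d}$, $q\ge1$ and $t\ge d+q$, we have $(\E\|\Gamma^\top\Gamma/t-I\|^q)^{1/q}\le C\sqrt{(d+q)/t}$.
\item[(F3)] \cite[Propositions 10.1 and 10.2]{HMT} For a standard Gaussian $\Gamma$ with $h$ rows and a fixed $D$, we have $\E\|\Gamma D\|\le\sqrt h\,\|D\|+\|D\|_F$. If $\Gamma$ has $k\le h-2$ columns, then $\E\|\Gamma^\dagger\|_F^2=k/(h-k-1)$.
\item[(F4)] \cite[Corollary 7]{MM} Let $\Omega$ have $p\ge Ck/\varepsilon^2$ columns and independent $\mathcal N(0,1/p)$ entries. For fixed $A$, with probability at least $0.99$, every projection $\Pi$ of rank at most $k$ satisfies $\|(I-\Pi)A\Omega\|_F^2\in(1\pm\varepsilon/3)\|(I-\Pi)A\|_F^2$.
\item[(F5)] \cite{Edmonds} A finite family of vectors spanning $\R^k$ contains $g$ disjoint bases if and only if every subspace of codimension $j$ omits at least $gj$ of them, for all $j$.
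\end{itemize}

\section{Construction of the Hard Instance}
\label{sec:hard}

The early columns of the instance contain many independent secrets. The last $k$ columns decide which rows are outliers and which signed sums of the surviving secrets matter.

Let $k\ge2$, $0<\varepsilon\le1$, $r\ge1$ and $\kappa\ge22$. With $\delta$ from (F1), put $c_0=1/(1600\delta^2)$, $\rho=\kappa\delta$, $k'=k-1$, $n'=n-k$, and
\[
J=\max\{1,\lfloor c_0/\varepsilon\rfloor\},\qquad w=\lceil1000r/c_0\rceil,\qquad g=wJ,\qquad T=k'+\lfloor z/g\rfloor .
\]
Then $500r/\varepsilon\le g\le 2000r/(c_0\varepsilon)$. Since $k'\ge1$,
\begin{equation}\label{eq:TJ}
TJ\ge\tfrac12(k'J+z/w)=\Omega(k/\varepsilon+z/r).
\end{equation}
Assume $n\ge Ck/\varepsilon$ and $m\ge z+Ckr/\varepsilon$ with $C$ large, so that $k'J\le n'$ and $m\ge z+kg$. Form $T$ groups of $g$ rows. Each group has $w$ rows of each type $j\in[J]$. The other $m_0=m-Tg\ge g$ rows are \emph{fillers}.

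\paragraph{Early Columns}
Let $X=(X_1,\dots,X_T)$, where $X_a\in\R^{J\times n'}$. The entries are independent standard Gaussians for the sketching bound, and independent random signs for the streaming bound. In the first $n'$ columns, a row of type $j$ in group $a$ equals $(X_a)_j/\sqrt{n'}$. Fillers are zero there.

\paragraph{Late Columns}
Independently choose a uniform $k'$-subset $K\subseteq[T]$ and uniform signs $\sigma_a\in\{\pm1\}^J$. If $a$ is the $p$-th element of $K$, a row of type $j$ in group $a$ ends in $\rho\sigma_{aj}e_p\in\R^k$. Fillers end in $\rho e_k$. These are the clean rows. The groups outside $K$, which have at most $z$ rows in total, are adversarial and end in $(1+\gamma)(\rho+\delta)e_k$.

\medskip
The quantity that a solution will reveal is
\[
y=\bigl(X_a^\top\sigma_a/\sqrt J\bigr)_{a\in K}\in\R^D,\qquad D=k'n'.
\]
Given $K$ and $\sigma$, its coordinates are independent and centered, with variance $1$ and fourth moment at most $3$. Hence
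\begin{equation}\label{eq:y}
\E(\|y\|^2-D)^2\le2D,\qquad \E\bigl|\|y\|-\sqrt D\bigr|\le\sqrt2 .
\end{equation}
Let $\mathcal G$ be the event that $\|y\|^2\ge D/2$ and that the matrices $X_a$, $a\in K$, stacked vertically, have norm at most $\delta\sqrt{n'}$. By \eqref{eq:y} and (F1), $\Pr(\mathcal G)\ge0.99$.

\begin{lemma}[Extraction]\label{lem:extract}
On $\mathcal G$, the input has gap $\gamma$ and leverage at most $\varepsilon/r$, and its clean rows have squared norms in $[\rho^2,\rho^2+\delta^2]$. Moreover, if $\eta^2\le500kr\delta^2$, then the row space of any $(\varepsilon,\eta)$-solution determines a vector $\widehat y$ with $\|\widehat y-y\|\le\|y\|/4$.
\end{lemma}

\begin{proof}
\textbf{Structure of the Clean Matrix.}
Let $F$ be the projection onto the early coordinates. On $\mathcal G$, the rows of $\Ac F$ have norm at most $\delta$, and $\|\Ac F\|\le\delta\sqrt w\le\delta\sqrt g$. This gives the row norms and the gap. The late columns of $\Ac$ are orthogonal and have norm at least $\rho\sqrt g$, so the $k$-th singular value of $\Ac$ is at least $\rho\sqrt g$. The leverage is therefore at most $(\rho^2+\delta^2)/(\rho^2g)\le2/g\le\varepsilon/r$.

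Let $U$ consist of the normalized late columns of $\Ac$, and put
\[
Z=U^\top\Ac,\qquad Z_1=ZF,\qquad Z_2=Z(I-F),\qquad H=(I-UU^\top)\Ac=(I-UU^\top)\Ac F .
\]
The first $k'$ rows of $Z_1$ list the entries of $\sqrt{w/n'}\,y$, and its last row is zero. Thus $\zeta=\|Z_1\|_F$ satisfies $\zeta^2\ge k'w/2$. On the late coordinates, $Z_2$ is the fixed matrix $\rho\,\mathrm{diag}(\sqrt g,\dots,\sqrt g,\sqrt{m_0})$.

We have $\OPT\le\|H\|_F^2\le k'g\delta^2$. If $J=1$ then $H=0$, and otherwise $\varepsilon J\le c_0$. In both cases $\varepsilon\|H\|_F^2\le c_0k'w\delta^2$. The choice of $w$ gives the same bound for $\eta^2$. Therefore
\begin{equation}\label{eq:budget}
(1+\varepsilon)\OPT+\eta^2\le\|H\|_F^2+\zeta^2/400 .
\end{equation}

\noindent\textbf{Position of the Output Subspace.}
Let $P$ project onto a $k$-dimensional space containing the rows of the solution. Put $e=\|Z(I-P)\|_F$ and $x=\delta\sqrt g\,\|FP\|_F$. Both $\|HP\|_F$ and $\|Z_1P\|_F$ are at most $x$. By Pythagoras,
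\[
\|\Ac-\Bt\|_F^2\ge\|\Ac(I-P)\|_F^2=e^2+\|H\|_F^2-\|HP\|_F^2,
\]
so \eqref{eq:budget} gives $e\le\zeta/20+x$. Since $P$ and $I-F$ both have rank $k$, we have $\|FP\|_F=\|(I-F)(I-P)\|_F$. Consequently
\[
\kappa x=\rho\sqrt g\,\|(I-F)(I-P)\|_F\le\|Z_2(I-P)\|_F\le e+\zeta .
\]
As $\kappa\ge22$, it follows that $x\le\zeta/20$ and $e\le\zeta/10$. Finally,
\[
\|Z_1-Z_2PF\|_F=\|Z(I-P)F+Z_1PF\|_F\le e+x\le\zeta/4 .
\]
Read $\widehat y$ from the first $k'$ rows of $\sqrt{n'/w}\,Z_2PF$.
\end{proof}

The next standard estimate lets us treat both models at once.

\begin{lemma}[Explained Variance]\label{lem:info}
Suppose that $X$ is standard Gaussian and $W$ consists of $s$ linear functions of $X$, or that $X$ consists of random signs and $W$ is an $s$-bit function of $X$. Then $\E\|\E[X\mid W]\|_F^2\le2s$.
\end{lemma}

\begin{proof}
In the first case, $\E[X\mid W]$ is the projection of $X$ onto a space of dimension at most $s$. In the second, let a value of $W$ have probability $p$ and conditional mean $\bar X$. Jensen's inequality gives $p\exp(\|\bar X\|_F^2)\le\E\exp\langle\bar X,X\rangle\le\exp(\|\bar X\|_F^2/2)$. Thus $\|\bar X\|_F^2\le2\ln(1/p)$, whose average is at most $2s\ln2$.
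\end{proof}

\section{Row-Wise Independent Sketching}
\label{sec:sketch}

Let $\Psi_1,\dots,\Psi_m\in\R^{n\times t}$ be standard Gaussian and let $\phi_1^+,\dots,\phi_m^+\sim\mathcal N(0,I_{h+z}/h)$, all independent. The \emph{$(h,t)$-sketch} of $A$ is
\begin{equation}\label{eq:sketch}
t^{-1/2}\sum_{i=1}^m\phi_i^+A_i\Psi_i\in\R^{(h+z)\times t}.
\end{equation}
Once $\Sa$ is known, choose a matrix $Q$ with $h$ orthonormal rows that annihilates the vectors $\phi_j^+$, $j\in\Sa$, and depends only on them. Multiplying \eqref{eq:sketch} by $Q$ cancels the outliers exactly. What remains is $\M(\Ac)$, where
\[
\M(Y)=t^{-1/2}\sum_{i\in\Sc}\phi_iY_i\Psi_i .
\]
The vectors $\phi_i=Q\phi_i^+$ are independent $\mathcal N(0,I_h/h)$ vectors, independent of the $\Psi_i$. In this section $k\le n$, $0<\varepsilon\le1$, $r\ge1$, and, for a large constant $C_1$,
\begin{equation}\label{eq:ht}
h=\lceil C_1kr/\varepsilon\rceil,\qquad t=\lceil C_1(n/r+\ln2n)\rceil .
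\end{equation}

\begin{lemma}[Moment Comparison]\label{lem:moment}
Let $1\le d\le n$ be integers, and let $a_i\in\R^{h\times k_0}$ satisfy $\|\sum_ia_i^\top a_i\|\le1$ and $\|\sum_ia_ia_i^\top\|\le d/n$. Let $\Gamma_i\in\R^{t\times n}$ and $\Gamma\in\R^{t\times d}$ be independent standard Gaussian matrices, and put $M=t^{-1/2}\sum_ia_i\otimes\Gamma_i$. For every even $q\ge2$,
\[
\E\tr(M^\top M-\E M^\top M)^q\le\frac{k_0n}{d}\;\E\tr(\Gamma^\top\Gamma/t-I_d)^q .
\]
\end{lemma}

The proof is in Appendix~\ref{app}. This lemma is the reason that the logarithm in \eqref{eq:ht} is added to $n/r$ and does not multiply it.

\begin{lemma}[Subspace Embedding]\label{lem:embed}
Let $U$ be a fixed matrix with $k_0\le2k$ orthonormal columns, whose rows $u_i^\top$, $i\in\Sc$, satisfy $\|u_i\|^2\le2/r$. With probability at least $0.97$,
\[
\|\M(UX)\|_F^2\ge\tfrac14\|X\|_F^2\qquad\text{for all }X\in\R^{k_0\times n}.
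\]
\end{lemma}

\begin{proof}
The map $X\mapsto\M(UX)$ has matrix $M=t^{-1/2}\sum_ia_i\otimes\Psi_i^\top$, where $a_i=\phi_iu_i^\top$. We have
\[
\E\Bigl\|\sum_ia_i^\top a_i-I\Bigr\|_F^2=\frac2h\sum_i\|u_i\|^4\le\frac{4k}h .
\]
Applying (F3) with $D=\mathrm{diag}(\|u_i\|)$ gives
\[
\E\Bigl\|\sum_ia_ia_i^\top\Bigr\|^{1/2}\le\sqrt{2/r}+\sqrt{2k/h}\le3/\sqrt r .
\]
By Markov's inequality, with probability at least $0.98$,
\[
\tfrac12I\preceq\sum_ia_i^\top a_i\preceq\tfrac32I,\qquad\Bigl\|\sum_ia_ia_i^\top\Bigr\|\le10^5/r .
\]
Fix such $\phi_i$. Then $\E M^\top M=(\sum_ia_i^\top a_i)\otimes I_n\succeq\frac12I$. Apply Lemma~\ref{lem:moment} to $10^{-5/2}a_i$, with $d=\lceil n/r\rceil$ and $q=2\lceil\ln(2kn)\rceil$. Together with (F2), it gives
\[
\bigl(\E\|M^\top M-\E M^\top M\|^q\bigr)^{1/q}\le10^5(2kn)^{1/q}\,C\sqrt{(d+q)/t}\le1/400
\]
when $C_1$ is large. The deviation is thus at most $1/4$ with probability at least $0.99$.
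\end{proof}

\begin{lemma}[Variance of the Correction]\label{lem:var}
For a fixed matrix $E$, we have $\E\,\M^*\M(E)=E$. If $\Pi$ is a fixed projection of rank at most $k$, then
\[
\E\|\Pi(\M^*\M(E)-E)\|_F^2\le6r\sum_i\Pi_{ii}\|E_i\|^2+4\varepsilon\|E\|_F^2 .
\]
\end{lemma}

\begin{proof}
Row $i$ of $\M^*\M(E)-E$ is $D_i+\sum_{j\ne i}D_{ij}$, where
\[
D_i=E_i\bigl(\|\phi_i\|^2\Psi_i\Psi_i^\top/t-I\bigr),\qquad D_{ij}=\langle\phi_i,\phi_j\rangle E_j\Psi_j\Psi_i^\top/t .
\]
All these terms are centered. Since $\E\|\phi_i\|^4=1+2/h$ and $\E(\Psi_i\Psi_i^\top)^2=t(t+n+1)I$,
\[
\E\|D_i\|^2\le\Bigl(\frac2h+\frac{6n}t\Bigr)\|E_i\|^2,\qquad\E\|D_{ij}\|^2=\frac n{ht}\|E_j\|^2 .
\]
Terms with different index sets $\{i\}$ or $\{i,j\}$ are uncorrelated, by independence and the symmetries $\phi_i\mapsto-\phi_i$. Combining $D_{ij}$ with $D_{ji}$ costs at most a factor $2$. Using $\|\Pi e_i\|^2=\Pi_{ii}$ and $\tr\Pi\le k$, the expectation is at most
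\[
\Bigl(\frac2h+\frac{6n}t\Bigr)\sum_i\Pi_{ii}\|E_i\|^2+\frac{2kn}{ht}\|E\|_F^2 .
\]
Now use $\Pi_{ii}\le1$, $n/t\le r$ and $h\ge kr/\varepsilon$.
\end{proof}

The decoder needs a nearly optimal column space of small leverage. It finds one through the convex set
\[
\mathcal P_\ell=\{P:\ 0\preceq P\preceq I,\ \tr P\le k,\ P_{ii}\le\ell\text{ for all }i\in\Sc\}.
\]
Every $P\in\mathcal P_\ell$ is the mean of a random projection of rank at most $k$. To see this, lay out its eigenvalues as consecutive half-open intervals in $[0,k)$. Draw $\theta$ uniformly from $[0,1)$, and keep the eigenvectors whose intervals meet $\theta+\mathbb Z$.

\begin{algorithm}[ht]
\caption{One-Pass Approximation with Outlier Cancellation}
\label{alg}
\textbf{During the pass:} store $A\Omega$, with $\Omega$ as in (F4), and two independent $(h,t)$-sketches.\\
\textbf{After the pass:} receive $\Sa$, and obtain $Y=\Ac\Omega$, $\M_1(\Ac)$ and $\M_2(\Ac)$. Set $\ell=1/r$ in \emph{additive mode} and $\ell=\varepsilon/r$ in \emph{relative mode}.\\[0.4em]
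1. \textbf{Column Space.} Let $P$ minimize $\tr((I-P)YY^\top)$ over $\mathcal P_\ell$. Let $U$ consist of its orthonormal eigenvectors with eigenvalue at least $1/2$.\\[0.4em]
2. \textbf{Coarse Fit.} Let $\widehat X$ minimize $\|\M_1(UX)-\M_1(\Ac)\|_F$, and put $L=U\widehat X$. In additive mode, shrink each row of $L$ that is longer than $R$ to length $R$.\\[0.4em]
3. \textbf{Correction.} Draw a projection $\Pi$ of rank at most $k$ with mean $P$.\\[0.4em]
\textbf{return} $\Bt=\Pi\bigl(L+\M_2^*(\M_2(\Ac)-\M_2(L))\bigr)$
\end{algorithm}

\section{Main Theorems: Optimal Size of a One-Pass Sketch}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $k\ge2$, $0<\varepsilon\le1$, $r\ge1$ and $\gamma>0$. Suppose $n\ge Ck/\varepsilon$ and $m\ge z+Ckr/\varepsilon$. Consider inputs with at most $z$ adversarial rows, gap $\gamma$, clean row norms in $[R/2,R]$, and leverage at most $\varepsilon/r$. Suppose a linear sketch or column-stream algorithm of size $s$ returns, on each such input and with probability at least $2/3$, the row space of an $(\varepsilon,\eta)$-solution with $\eta^2=krR^2$. Then
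\[
s\ge c\,n\Bigl(\frac k\varepsilon+\frac zr\Bigr).
\]
\end{theorem}

\begin{remark}[Signal-to-Noise Ratio]
The hard inputs also satisfy the signal assumption of \cite{T}. Their late and early columns give $\Ac=B+N$, with $B$ of rank $k$, $\|N_i\|\le\delta$ and $\|B_i\|=\kappa\delta$. The proof takes $\kappa=22$. It works for every larger $\kappa$ if $\eta^2$ is multiplied by $(22/\kappa)^2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the instance of Section~\ref{sec:hard} with $\kappa=22$. On $\mathcal G$ it meets the hypotheses, and $\eta^2\le485kr\delta^2$. By averaging, fix the randomness of the algorithm so that, with probability at least $0.66$, the event $\mathcal G$ holds and the output is correct.

Let $W$ be the memory state after the early columns or, for a linear sketch, the sketch of $AF$. Then $W$ depends only on $X$, and the output depends only on $(W,K,\sigma)$. Let $v=\widehat y/\|\widehat y\|$, with $\widehat y$ from Lemma~\ref{lem:extract}, and let $v=0$ if this is undefined. On success, $\langle v,y\rangle\ge0.9\|y\|$. In all cases, $\langle v,y\rangle\ge-\|y\|$. By \eqref{eq:y}, and since $D$ is large,
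\[
\E\langle v,y\rangle\ge(0.9\cdot0.66-0.34)\sqrt D-\sqrt2\ge\sqrt D/5 .
\]
Put $\bar X=\E[X\mid W]$. The pair $(K,\sigma)$ is independent of $X$, so Cauchy--Schwarz gives
\[
\frac{k'n'}{25}\le\E\bigl\|\E[y\mid W,K,\sigma]\bigr\|^2=\E\sum_{a\in K}\frac{\|\bar X_a^\top\sigma_a\|^2}J=\frac{k'}{TJ}\,\E\|\bar X\|_F^2 .
\]
By Lemma~\ref{lem:info}, $s\ge n'TJ/50$. Now apply \eqref{eq:TJ}.
\end{proof}

\begin{theorem}[Matching Sketch]\label{thm:upper}
Let $k\le n$, $0<\varepsilon\le1$, $r\ge1$ and $m\ge z+kr/\varepsilon$. There is a linear sketch of size
\[
O\Bigl(n\Bigl(\frac k\varepsilon+\frac zr\Bigr)+m\Bigl(\frac k{\varepsilon^2}+\log n\Bigr)\Bigr)
\]
from which each of the following can be computed with probability at least $0.9$:
\begin{itemize}
\item[(a)] for every input, given an upper bound $R$ on the clean row norms, an $(\varepsilon,\eta)$-solution with $\eta^2=krR^2$;
\item[(b)] for every input of leverage at most $\varepsilon/r$, an $(\varepsilon,0)$-solution;
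\item[(c)] if $r=1$, an $(\varepsilon,0)$-solution for every input.
\end{itemize}
\end{theorem}

\begin{remark}[Finding the Outliers]\label{rem:detect}
The theorem applies to any discarded set of at most $z$ rows that is independent of its randomness. In particular, it can be run alongside the detection stage of \cite{T}, in the same pass. If $|\Sa|$ is known, an independent JL sketch with $O(\log m/\min\{\gamma,1\}^2)$ columns identifies $\Sa$ with high probability as the set of longest rows. It also estimates $R$ within a factor $2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Part (c).}
Here we use ordinary sketched regression \cite{CW}. Store $A\Omega$, with accuracy $\varepsilon/3$ in place of $\varepsilon$ in (F4). Also store the product of a standard Gaussian $(h_0+z)\times m$ matrix with $A$, where $h_0=k+1+\lceil60k/\varepsilon\rceil$. Cancelling the outliers as before gives $\Gamma\Ac$, with $\Gamma$ standard Gaussian with $h_0$ rows.

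Let $U$ hold the top $k$ left singular vectors of $\Ac\Omega$, and put $H=(I-UU^\top)\Ac$. With probability at least $0.99$, $\|H\|_F^2\le(1+\varepsilon/3)\OPT$. The matrix $U(\Gamma U)^\dagger\Gamma\Ac$ has squared error $\|H\|_F^2+\|(\Gamma U)^\dagger\Gamma H\|_F^2$. Given $U$, the matrices $\Gamma U$ and $\Gamma H$ are independent, so by (F3) the last term has mean at most $\varepsilon\|H\|_F^2/60$. With probability at least $0.95$ it is at most $\varepsilon\|H\|_F^2/3$. This proves (c). It also proves (a) and (b) when $r$ is bounded by a constant. For larger $r$ we use Algorithm~\ref{alg}.

\medskip\noindent\textbf{Column Space.}
Write $f(P)=\tr((I-P)\Ac\Ac^\top)$ and $f_\ell=\min_{\mathcal P_\ell}f$. Fact (F4) extends to $\mathcal P_\ell$ by averaging. So, with probability at least $0.99$, Step~1 gives $f(P)\le(1+\varepsilon)f_\ell$.

In relative mode, the projection onto the column space of $[\Ac]_k$ lies in $\mathcal P_\ell$, and $f_\ell\le\OPT$. In additive mode, put $B=[\Ac]_k$, $\lambda=rR^2$ and $P_0=B(B^\top B+\lambda I)^{-1}B^\top$. Then $(P_0)_{ii}\le\|B_i\|^2/\lambda\le1/r$, so $P_0\in\mathcal P_\ell$. In terms of the singular values $s_j$ of $\Ac$,
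\[
f_\ell\le f(P_0)=\OPT+\sum_{j\le k}\frac{\lambda s_j^2}{s_j^2+\lambda}\le\OPT+krR^2 .
\]

\noindent\textbf{Coarse Fit.}
We have $UU^\top\preceq2P$ and $I-UU^\top\preceq2(I-P)$. Hence $U$ satisfies the hypotheses of Lemma~\ref{lem:embed}, and $H=(I-UU^\top)\Ac$ satisfies $\|H\|_F^2\le2f(P)\le4f_\ell$. By the least-squares property, $\M_1(U(\widehat X-U^\top\Ac))$ is a projection of $\M_1(H)$. Also $\E\|\M_1(H)\|_F^2=\|H\|_F^2$. Thus, with probability at least $0.96$,
\[
\|\widehat X-U^\top\Ac\|_F^2\le4\|\M_1(H)\|_F^2\le400\|H\|_F^2 .
\]
Shrinking a row of $L$ to length $R$ does not increase its distance from the corresponding clean row. Therefore $E=\Ac-L$ satisfies $\|E\|_F^2\le1604f_\ell$. In additive mode we also have $\|E_i\|\le2R$.

\medskip\noindent\textbf{Correction.}
Condition on the first two steps. By Pythagoras,
\[
\|\Ac-\Bt\|_F^2=f(\Pi)+\|\Pi(\M_2^*\M_2(E)-E)\|_F^2 .
\]
Lemma~\ref{lem:var} and $\E\Pi=P$ give
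\[
\E\|\Ac-\Bt\|_F^2\le(1+\varepsilon)f_\ell+6r\sum_iP_{ii}\|E_i\|^2+4\varepsilon\|E\|_F^2 .
\]
The middle term is at most $24krR^2$ in additive mode and at most $6\varepsilon\|E\|_F^2$ in relative mode. Since $\Bt$ has rank at most $k$, the excess $\|\Ac-\Bt\|_F^2-\OPT$ is nonnegative. By Markov's inequality, with probability at least $0.95$ it is at most $C_2(\varepsilon\OPT+krR^2)$ in additive mode, and at most $C_2\varepsilon\OPT$ in relative mode. The failure probabilities sum to $0.1$.

For $r\ge C_2$, run the algorithm with $(\varepsilon/C_2,r/C_2)$ in place of $(\varepsilon,r)$. This leaves $\varepsilon/r$ unchanged and gives (a) and (b). The size is $2(h+z)t+O(mk/\varepsilon^2)$, which has the stated order because $h+z=O(m)$.
\end{proof}

The two theorems agree up to constants when $n\ge m(1/\varepsilon+\log n)$. They also agree, however tall the matrix is, when $\alpha n/r\ge k/\varepsilon^2+\log n$. The first three lines of Table~\ref{tab:main} follow by taking $r=1$, $r=\max\{1,\eta^2/(kR^2)\}$ and $r=\max\{1,\varepsilon m/(\mu k)\}$.

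\begin{remark}[The Correct Additive Term]\label{rem:eta}
For $\varepsilon=1$ we have $J=1$, so the hard clean matrices have rank exactly $k$. Let $k\ge2$, $\alpha<1/2$ and $C(nk+mk+m\log n)\le s\le czn$. Taking $r$ proportional to $zn/s$ in the two theorems shows that the best error a sketch of size $s$ can guarantee on rank-$k$ clean data is
\[
\|\Ac-\Bt\|_F=\Theta\Bigl(R\sqrt{\alpha m}\,\sqrt{nk/s}\Bigr),
\]
for every $\gamma$. On such noiseless data the additive term stated in \cite[Theorem 4.1 and Appendix A]{T} tends to zero as $\gamma\to\infty$. No linear sketch of size below $c\alpha mn$ can have that behavior.
\end{remark}

\section{Exact Recovery: Sharp Constant and Two-Sided Sketches}

A \emph{two-sided sketch} stores $(A\Psi,\Phi A)$, where $(\Phi,\Psi)$ has an arbitrary joint distribution. This class includes all non-adaptive matrix--vector methods and all oblivious row sampling. For row sampling a coupon-collector loss is well known \cite[Proposition 3.9]{RV}, and without outliers a dense $\Phi$ avoids it. With outliers, the loss extends to the whole class.

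\begin{theorem}[Exact Recovery]\label{thm:exact}
Let $2\le k<n$ and $g\ge1$ be integers, with $m\ge z+kg$. Consider inputs with gap $\gamma$ and leverage at most $1/g$ for which $\Ac$ has rank at most $k$.
\begin{itemize}
\item[(a)] A linear sketch of size at most $n(k+z/g)+m(k+1)$ recovers $\Ac$ with probability one.
\item[(b)] A linear sketch that recovers $\Ac$ with probability at least $1-\beta$ has size at least $(1-\beta)(n-k)(k+\lfloor z/g\rfloor)$.
\item[(c)] Let $m\ge z+2kg$. If a two-sided sketch recovers $\Ac$ with probability at least $2/3$, then $\Psi$ has at least $n-k$ columns, or $\Phi$ has at least $\frac z{16}\min\{1,\ln(k-1)/g\}$ rows.
\end{itemize}
\end{theorem}

\begin{remark}[A Logarithmic Separation]
Suppose $k\ge3$, $g\ge\ln k$, $kg\le z\le m-2kg$ and $n\ge2m$. Then the optimal linear sketch has size $\Theta(nz/g)$, whereas every two-sided sketch has size $\Omega((nz/g)\log k)$.
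\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Part (a).}
Store the $(h,t)$-sketch with $h=kg$ and $t=\lceil n/g\rceil$, and store $A\Omega$ for a standard Gaussian $\Omega$ with $k$ columns. The size is $(z+kg)\lceil n/g\rceil+mk$, which is within the stated bound. Almost surely $\Ac\Omega$ has the same column space as $\Ac$. Let $U$ be an orthonormal basis of this space, with rows $u_i^\top$. It suffices to show that $X\mapsto\M(UX)$ is almost surely injective.

Consider a subspace of codimension $j$. The squared distances of the $u_i$ from it sum to $j$, and each is at most $1/g$. So it omits at least $gj$ of them. By (F5), the $u_i$ contain $g$ disjoint bases. Split the $n$ columns into $g$ blocks of size at most $t$. For $i$ in the $p$-th basis, let $\Psi_i$ select the $p$-th block. Give the at most $kg$ rows in these bases distinct coordinate vectors $\phi_i$, and set all other $\phi_i$ to zero. With this choice, $\M(UX)=0$ forces every block of $X$ to vanish. Hence some maximal minor of the map is a nonzero polynomial in the $\phi_i$ and $\Psi_i$, and it is almost surely nonzero for Gaussian values.

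\medskip\noindent\textbf{Part (b).}
We use the following observation. If $x$ is uniform on a cube and $\mathcal L$ is linear, then, given $\mathcal Lx$, the vector $x$ almost surely has a density on a translate of $\ker\mathcal L$. A linear function of $x$ that does not vanish on $\ker\mathcal L$ can therefore be guessed only with probability zero.

Use the layout of Section~\ref{sec:hard}, with $T=k-1+\lfloor z/g\rfloor$ groups of $g$ identical rows and all signs positive. Group $a$ has early part $x_a$, and the fillers now have a common early part $x_0$. The vectors $x_0,\dots,x_T$ are independent and uniform on $[-1,1]^{n'}/\sqrt{n'}$. For every $K$, the clean matrix consists of $k$ linearly independent rows, each repeated at least $g$ times. Hence the input is valid.

Let $\mathcal L$ map $(x_0,\dots,x_T)$ to the sketch of the early columns. Call $a$ \emph{determined} if $x_a$ vanishes on $\ker\mathcal L$. This does not depend on $K$, and at most $s/n'$ indices are determined. For each $a$, some $K$ makes $x_a$ part of a clean row. So $a$ is determined with probability at least $1-\beta$ over the choice of the sketch. Summing over $a$ gives $s\ge(1-\beta)n'(T+1)$.

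\medskip\noindent\textbf{Part (c).}
Fix $\Psi$ and $\Phi$ violating both conclusions, and let $\Phi$ have $s_0$ rows. Choose $\Sa$ uniformly among sets of size $z$. Then choose $k-1$ disjoint random groups of $g$ other rows. Give each group a common early part, and each adversarial row its own early part, all independent and uniform on the cube above. The remaining rows are fillers with zero early part. The late columns are as in (b), with all $k-1$ groups clean. Reveal all these sets to the decoder.

Call $i\notin\Sa$ \emph{hidden} if column $i$ of $\Phi$ lies in the span of the columns indexed by $\Sa$. Suppose a whole group $G$ is hidden. Then $\Phi(\mathbf 1_G-b)=0$ for some $b$ supported on $\Sa$. Since $\Psi$ has fewer than $n'$ columns, some $v\ne0$ supported on the early coordinates satisfies $v^\top\Psi=0$. Adding $(\mathbf 1_G-b)v^\top$ to $A$ changes the early part of $G$ and leaves the sketch unchanged. By the observation in (b), recovery then fails almost surely.

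Let $p$ be the fraction of rows outside $\Sa$ that are not hidden. Among any $z+1$ vectors in $\R^{s_0}$, at most $s_0$ lie outside the span of the others. By symmetry, $\E p\le s_0/(z+1)$. With probability at least $3/4$ we therefore have $p\le4s_0/z$, and so $p\le1/4$ and $4pg\le\ln(k-1)$.

Fix such a set $\Sa$ and draw the members of the groups one at a time. At least half of the rows outside $\Sa$ are always unused, so each draw is hidden with conditional probability at least $1-2p$. Each group is thus wholly hidden with conditional probability at least
\[
(1-2p)^g\ge e^{-4pg}\ge1/(k-1).
\]
Recovery fails with probability at least $\frac34(1-1/e)>\frac13$. Averaging over $(\Phi,\Psi)$ completes the proof.
\end{proof}

\section{Conclusion and Future Directions}

\subsection{Summary of Contributions}
A norm gap makes outliers easy to recognize, but it does not reduce what a single pass must retain. In the model of \cite{T}, the cost per column is $\Theta(k/\varepsilon+z/r)$, where $r$ reflects either the permitted additive error or the incoherence of the clean data. Independent projections of the rows attain this cost, and without noise they attain the optimal constant.

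\subsection{Limitations}
\begin{enumerate}
\item \textbf{Units.} The bounds match for real linear measurements. The lower bound also holds in bits, but we have not analyzed the precision or the randomness needed to implement the sketch.
\item \textbf{Cost per Row.} We do not know whether the term $mk/\varepsilon^2$ can be reduced to $mk/\varepsilon$.
\item \textbf{Row Streams.} The lower bound covers linear sketches in any order of arrival, and all algorithms when columns arrive in order. It does not cover nonlinear algorithms that see whole rows. These can keep a separate summary for each range of norms.
\end{enumerate}

\appendix
\section{Detailed Derivation of the Moment Comparison}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
\textbf{Expansion over Pairings.}
We have
\[
M^\top M-\E M^\top M=t^{-1}\sum_{i,j}a_i^\top a_j\otimes(\Gamma_i^\top\Gamma_j-\E\,\Gamma_i^\top\Gamma_j).
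\]
Expand the trace of the $q$-th power into words with $2q$ positions. Position $2p-1$ carries a factor $a_i^\top$ and an entry $\Gamma_i(y_p,x_{p-1})$. Position $2p$ carries a factor $a_j$ and an entry $\Gamma_j(y_p,x_p)$. Here $y_p\in[t]$, $x_p\in[n]$ and $x_0=x_q$.

By Wick's formula, the expectation is a sum over pairings $\pi$ of the positions. The centering removes exactly the pairings that contain some pair $\{2p-1,2p\}$. Each pair identifies the two $x$-indices and the two $y$-indices of its positions. Let $u(\pi)$ and $v(\pi)$ be the resulting numbers of classes of $x$-indices and $y$-indices. Then
\begin{align*}
\E\tr(M^\top M-\E M^\top M)^q&=t^{-q}\sum_\pi n^{u(\pi)}t^{v(\pi)}\tr a_\pi,\\
\E\tr(\Gamma^\top\Gamma/t-I_d)^q&=t^{-q}\sum_\pi d^{u(\pi)}t^{v(\pi)},
\end{align*}
where $a_\pi=\sum a_{i_1}^\top a_{i_2}\cdots a_{i_{2q-1}}^\top a_{i_{2q}}$, summed over sequences that are constant on the pairs of $\pi$. Since $a_\pi$ is a $k_0\times k_0$ matrix, it suffices to prove
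\begin{equation}\label{eq:api}
\|a_\pi\|\le(d/n)^{u(\pi)-1}.
\end{equation}

\noindent\textbf{Factorization.}
Give each pair an auxiliary tensor factor with basis $(e_i)$, present only between its two positions. Write $b_i$ for the factor at a position, so that $b_i=a_i^\top$ at odd positions and $b_i=a_i$ at even ones. Represent the left member of a pair by $\sum_ib_i\otimes e_i^\top$ and the right member by $\sum_ib_i\otimes e_i$, acting as the identity on the other auxiliary factors. The product of these $2q$ operators is $a_\pi$.

A left member has norm $\|\sum_ib_ib_i^\top\|^{1/2}$, and a right member has norm $\|\sum_ib_i^\top b_i\|^{1/2}$. All these norms are at most $1$. They are at most $\sqrt{d/n}$ for a left member at an even position and for a right member at an odd position.

\medskip\noindent\textbf{Counting the Small Factors.}
Take one of the $u(\pi)-1$ classes of $x$-indices that does not contain $x_0=x_q$. Let $x_p$ and $x_{p'}$ be its members with the smallest and largest subscripts. Position $2p$ carries $x_p$, and no earlier position carries an index of this class. So position $2p$ is a left member. Likewise, position $2p'+1$ carries $x_{p'}$, and no later position carries an index of the class. So it is a right member. Different classes give different positions. Each of these classes therefore contributes a factor $d/n$, which proves \eqref{eq:api}.
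\end{proof}

\end{document}
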